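# How Many Samples Is a Pre-Trained Tensor Worth? Alignment Laws for Noisy Low-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained low-rank tensor decomposition supplies a recovery model with a frozen latent tensor taken from a large vision model. Such a tensor has no known structure and may be only weakly related to the target. We determine how many observations it can save. The target is a bounded $n\times n\times n$ tensor close to a well-conditioned tensor of low multilinear rank. It is observed at uniformly random noisy entries, independently of the pre-trained tensor. If an arbitrary pre-trained tensor has kernel alignment $A$ with the low-rank part, a polynomial-time algorithm recovers the target from $\tilde O(n/\sqrt A)$ entries. If it has cosine similarity $\rho$, then $\tilde O(n\rho^{-2/3})$ entries suffice. Both statements hold when the core is far from block diagonal. They also hold for well-conditioned CP tensors when every component is aligned. The bounds interpolate between the statistical scale $n$ and the computational barrier $n^{3/2}$. Under the noisy 3-XOR hypothesis, both exponents are optimal throughout this range, in the worst case over pre-trained tensors of the given quality.

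## I. Introduction

A bounded low-rank $n\times n\times n$ tensor can be estimated from about $n$ noisy entries [5]. Known polynomial-time methods need about $n^{3/2}$ entries [2]–[4], and this gap is believed to be inherent [2].

Fu, Han, Huang, Zhao, and Meng [1] recently proposed pre-trained low-rank tensor decomposition (PLTD). It combines a frozen latent tensor $\mathcal S$ with learnable low-rank factors and a learnable transform. Their ablation shows large gains from $\mathcal S$ at low sampling rates. Their error bound does not quantify this gain, because its complexity term counts learnable parameters and is the same for informative and uninformative $\mathcal S$ of the same size.

This leaves a basic question: *how good must a pre-trained tensor be to help, and how much does it then help?* Existing theory of side information assumes vectors or subspaces attached to individual modes [7], [8]. The output of a vision model does not come in that form. It can have full rank, its channels can be unrelated to the bands of the image, and almost all of its energy can be irrelevant to the target.

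We show that this lack of structure is no obstacle. Below, $\tilde O$ hides powers of $\log n$ and of a conditioning parameter. The contributions are as follows.

1. We introduce a *lifted power iteration*, which uses an arbitrary prior tensor without decomposing it. We bound its recovery error for bounded, well-conditioned, approximately low-rank targets (Theorem 1).
2. We derive the sample bounds $\tilde O(n/\sqrt A)$ and $\tilde O(n\rho^{-2/3})$ for connected cores and for componentwise aligned CP tensors (Theorem 2). For example, a prediction that explains only a $1/n$ fraction of the energy of a connected target lowers the requirement from $n^{3/2}$ to $\tilde O(n^{4/3})$. The error of the prior does not enter the final error bound.
3. We prove, by reduction from noisy 3-XOR, that neither exponent can be improved by any polynomial-time algorithm, even at rank one (Theorem 3).

Section II reviews related work and Section III fixes notation. Section IV gives the method and the theorems. Sections V and VI discuss them and conclude. Proofs are in the appendices.

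## II. Related Work

### A. Tensor Recovery Without Side Information

Sum-of-squares and spectral methods succeed with $\tilde O(n^{3/2})$ uniform entries [2]–[4]. Barak and Moitra [2] linked this barrier to random 3-XOR. Nearly linear sample sizes are attained by estimators not known to be efficient [5], or by changing the sampling design [6].

### B. Tensor Recovery With Side Information

The closest work is that of Yu and Xi [7]. They assume one weight vector per mode that correlates with the latent factors, contract the data to a matrix, and use $n^{1+\kappa}$ entries for any fixed $\kappa>0$. Li and Ng [8] use $\tilde O(n)$ entries given an accurate subspace for one mode, and the subspace error remains in their final bound. Vector side information also appears in tensor PCA [9] and in constraint satisfaction with advice [10]. Our prior need not have any of these forms, and its correlation may vanish polynomially in $n$.

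Several ingredients are borrowed. Kernel alignment is from [11]. Sums of Kronecker products of slices appear in [2], [12], and more general tensor networks in [13]. Bounding such sums by norms of their coefficients is familiar from matrix chaos inequalities [14]. Power iteration with fresh samples follows [15], and our determinant argument is the elliptical potential used for linear bandits [16].

## III. Notation and Preliminaries

As in [1], $\mathbf X_{(j)}$ is the mode-$j$ unfolding, $\times_j$ the mode-$j$ product, and $\circ$ the outer product. The orthogonal projector onto $V$ is $\mathbf P_V$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We assume $n\ge3$.

**Definition 1 (Observation Model).** We see $m$ independent pairs $(\omega,y)$, where $\omega$ is uniform on $[n]^3$, $\mathbb E[y\mid\omega]=\mathcal X(\omega)$, and $\mathbb E[y^2\mid\omega]\le1$. The target satisfies
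$$n^{-3/2}\mathcal X=\mathcal T+\mathcal E,\qquad 0<\|\mathcal T\|_F\le1,\qquad\|\mathcal E\|_F\le\nu .$$
Every nonzero singular value of every unfolding of $\mathcal T$ is at least $\lambda$.

Let $U_j$ be the column space of $\mathbf T_{(j)}$. Its dimension is at most $r:=\min(n,\lfloor\lambda^{-2}\rfloor)$.

**Definition 2 (Alignment and Cosine).** For nonzero $\mathcal S\in\mathbb R^{n\times n\times\hat n}$, the pixel kernel is $\mathbf K(\mathcal S)=\mathbf S_{(3)}^\top\mathbf S_{(3)}\in\mathbb R^{n^2\times n^2}$. Set
$$A(\mathcal S,\mathcal T)=\frac{\langle\mathbf K(\mathcal S),\mathbf K(\mathcal T)\rangle}{\|\mathbf K(\mathcal S)\|_F\|\mathbf K(\mathcal T)\|_F},\qquad \rho(\mathcal S,\mathcal T)=\frac{|\langle\mathcal S,\mathcal T\rangle|}{\|\mathcal S\|_F\|\mathcal T\|_F}.$$
The cosine requires $\hat n=n$. The alignment allows any number of latent channels.

**Definition 3 (Prior).** A prior with $\ell$ legs is a tensor $\mathcal Q\in(\mathbb R^n)^{\otimes\ell}$ with $\|\mathcal Q\|_F=1$, whose $i$th leg is labeled by a mode $j_i\in\{1,2,3\}$. It may depend on $\mathcal X$, but not on the $m$ observations.

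The normalized kernel $\mathbf K(\mathcal S)$ is a prior with labels $(1,2,1,2)$. When $\hat n=n$, the normalized $\mathcal S$ is a prior with labels $(1,2,3)$.

A prior that describes one block of a block-diagonal target may say nothing about the other blocks. The next definition accounts for this.

**Definition 4 (Strength).** For a triple $V$ of subspaces $V_j\subseteq U_j$, define its coupling and its visibility by
$$\gamma(V)=\max_{j\ne k}\|\mathcal T\times_j\mathbf P_{V_j^\perp}\times_k\mathbf P_{V_k}\|_F,\qquad \alpha(V)=\max_{\emptyset\ne B\subseteq[\ell]}\|\mathcal Q\times_{i\in B}\mathbf P_{V_{j_i}}\|_F^{1/|B|}.$$
The strength of the prior is
$$\varepsilon=\min_{V\ne(0,0,0)}\max\{\gamma(V),\alpha(V)\}\le1.$$

Thus every part of $\mathcal T$ is either visible to the prior or coupled to the rest, at level $\varepsilon$.

## IV. Proposed Method

### A. The Lifted Power Iteration

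A batch of $m_0$ observations gives the tensor $\mathcal Y=\frac{n^{3/2}}{m_0}\sum y\,\mathbf e_\omega$, where $\mathbf e_\omega$ is a standard basis tensor. By Definition 1,
$$\mathcal Y=\mathcal T+\mathcal E+\mathcal G,\qquad\mathbb E\mathcal G=0,\qquad\mathbb E\langle\mathcal G,\mathcal H\rangle^2\le\|\mathcal H\|_F^2/m_0\quad\text{for all }\mathcal H.\tag{1}$$

For a tensor $\mathcal Q'$ with $b$ legs and third-order tensors $\mathcal Y_1,\dots,\mathcal Y_b$, define the $n^b\times n^b$ matrix
$$\mathbf Z(\mathcal Q';\mathcal Y_1,\dots,\mathcal Y_b)=\sum_{a_1,\dots,a_b}\mathcal Q'(a_1,\dots,a_b)\,\mathcal Y_1(a_1,:,:)\otimes\dots\otimes\mathcal Y_b(a_b,:,:).\tag{2}$$
Let $t$ be the least odd integer with $t\ge\log_2n+2$. The lifted power iteration starts from a standard Gaussian vector $\mathbf z_0$. For $s=1,\dots,t$, it forms a matrix $\mathbf Z_s$ as in (2) from $b$ fresh batches. It sets $\mathbf z_s=\mathbf Z_s\mathbf z_{s-1}$ for odd $s$ and $\mathbf z_s=\mathbf Z_s^\top\mathbf z_{s-1}$ for even $s$.

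The exponents can be read off at rank one. If $\mathcal Q'$ has correlation $q$ with the product of the factors, the signal in (2) has size about $q$. The pure noise term multiplies root-mean-square norms by at most $(n/m_0)^{b/2}\|\mathcal Q'\|_F$, whatever the structure of $\mathcal Q'$. The signal therefore wins when $m_0\gg nq^{-2/b}$. The cases $b=4$ and $b=3$ give our two laws. The proof must also control the terms that mix signal and noise, and for this the algorithm tries every subset of legs.

*Remark 1.* Two known constructions are special cases of (2). With $b=1$, it is the weighted contraction of [7]. With $b=2$ and $\mathcal Q'$ proportional to the identity, it is the matrix behind the $n^{3/2}$ bounds [2], [12].

### B. Solving Algorithm

Let $L=\lceil c_0\lambda^{-1}\log n\rceil$, where $c_0$ is a large constant depending on $\ell$. Set $\theta=L^{-3}$ and $m_0=\lfloor m/L^9\rfloor$. Every occurrence of $\mathcal Y$ below uses a fresh batch.

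The algorithm keeps matrices $\mathbf D_1,\mathbf D_2,\mathbf D_3$ with $n$ rows. The subspace $W_j$ is spanned by the left singular vectors of $\mathbf D_j$ whose singular values exceed $\theta$.

A **trial** takes a tensor $\mathcal Q'$ and, for each of its legs $i$, an input mode $j_i$ and an output mode $k_i\ne j_i$. Let $k$ be the output mode of the first leg.

1. Run the iteration with $\mathcal Q'$ and $\mathcal Y_i=\mathcal Y\times_{k_i}\mathbf P_{W_{k_i}^\perp}$, placing mode $j_i$ first and mode $k_i$ second. Let $\mathbf x$ be a leading left singular vector of the first-leg unfolding of $\mathbf z_t$.
2. Run the iteration with the one-leg tensor $\mathbf x$ and $\mathcal Y$, placing mode $k$ first. Normalize $\mathbf z_t$ and $\mathbf z_{t-1}$ to unit vectors $\mathbf y$ and $\mathbf y'$.
3. With the same mode order, compute $\mathbf d=\mathcal Y(\cdot,\mathbf y,\mathbf y')$. If $\|\mathbf P_{W_k^\perp}\mathbf d\|\ge2\theta$, append $\mathbf d$ to $\mathbf D_k$.

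A trial that produces a zero iterate ends with no change.

**Algorithm 1.** *Input:* the observations, $\mathcal Q$, and $\lambda$.

1. Start with empty $\mathbf D_j$ and perform $L^4$ rounds. A round runs the following trials and stops as soon as one appends a column.
   - *Prior trials.* For each nonempty $B\subseteq[\ell]$, obtain $\mathcal Q'$ by contracting the legs of $\mathcal Q$ outside $B$ with an independent standard Gaussian tensor (a scalar if $B=[\ell]$). Use output modes $k_i\equiv j_i+1\pmod3$.
   - *Propagation trials.* For each $j\ne k$ and each vector $\mathbf w$ of an orthonormal basis of $W_j$, use $\mathcal Q'=\mathbf w$ with input mode $j$ and output mode $k$.
2. If at any time some $\dim W_j>r$ or some $\mathbf D_j$ has $L^3$ columns, abort with estimate $0$. Otherwise the estimate is $n^{3/2}\,\mathcal Y\times_1\mathbf P_{W_1}\times_2\mathbf P_{W_2}\times_3\mathbf P_{W_3}$.
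3. Run Steps 1–2 independently $L$ times. Output the estimate $\hat{\mathcal X}$ that is the center of the smallest Frobenius ball containing more than half of the estimates.

A round has at most $2^\ell+6r\le L^2$ trials, and a trial uses at most $L$ batches. So $L^9$ batches suffice. For fixed $\ell$, the running time is polynomial in $n$, $m$, and $1/\lambda$.

### C. Theoretical Error Bound

**Theorem 1 (Recovery Error Bound).** *For each $\ell$ there is a constant $c$ such that the following holds with $\Lambda=(2\lambda^{-1}\log n)^c$. In the model of Definition 1, let $\mathcal Q$ be any prior with $\ell$ legs and strength $\varepsilon$. If $\Lambda(n/m+\nu^2)\le\varepsilon^2$, then with probability at least $1-1/n$,*
$$\frac{\|\hat{\mathcal X}-\mathcal X\|_F^2}{n^3}\le\Lambda\Big(\frac nm+\nu^2\Big).\tag{3}$$

The term $n/m$ is the parametric rate: even with two factors of a rank-one target known, $n$ parameters remain to be estimated.

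**Theorem 2 (Alignment Laws).** *In the model of Definition 1, let $\mathcal S$ be any nonzero pre-trained tensor that does not depend on the $m$ observations. Assume one of the following.*

*(a) $\mathcal T$ is connected, meaning that $\gamma(V)\ge\lambda$ for every $V$ other than $(0,0,0)$ and $(U_1,U_2,U_3)$. Put $A=A(\mathcal S,\mathcal T)$ and $\rho=\rho(\mathcal S,\mathcal T)$.*

*(b) $\mathcal T=\sum_pw_p\,\mathbf u_p^1\circ\mathbf u_p^2\circ\mathbf u_p^3$ with unit vectors and $w_p\ge\lambda$. The three factor matrices have full column rank and singular values at least $\lambda$. Let $A$ and $\rho$ be the smallest alignment and cosine of $\mathcal S$ with a component.*

*Then, with an absolute constant $c$ in $\Lambda$, Algorithm 1 satisfies (3) with probability at least $1-1/n$ if*
$$\Lambda(n/m+\nu^2)\le\sqrt A\quad\text{(kernel prior)},\qquad\text{or}\qquad\Lambda(n/m+\nu^2)\le\rho^{2/3}\quad\text{(prior }\mathcal S\text{, when }\hat n=n).$$
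*Without $\mathcal S$ and without (a) or (b), the identity prior gives (3) if $\Lambda(n/m+\nu^2)\le n^{-1/2}$.*

Every rank-one tensor satisfies (a). So does almost every core of a fixed cubic size, for some $\lambda>0$ that depends only on the core (Appendix B).

For the converse we use the standard assumption on noisy parities [17], [18], with indices sampled as in [19].

**Hypothesis (Noisy 3-XOR).** Fix $\vartheta\in(0,1)$ and draw $\mathbf s\in\{\pm1\}^N$ uniformly. A planted sample is a uniform triple $(i_1,i_2,i_3)\in[N]^3$ with label $s_{i_1}s_{i_2}s_{i_3}\xi$, where $\xi$ is an independent sign of mean $\vartheta$. A null sample has an independent uniform label. For every $\kappa>0$, every polynomial-time test given $N^{3/2-\kappa}$ samples distinguishes the two cases with advantage $o(1)$.

**Theorem 3 (Optimality of Both Exponents).** *Assume the hypothesis, and fix $a\in(0,1/4]$ and $\kappa,\zeta>0$. Let $\mathcal X=\vartheta\,\mathbf u\circ\mathbf v\circ\mathbf w$ for independent uniform sign vectors, observed with labels $y\in\{\pm1\}$. Let $\bar{\mathbf u},\bar{\mathbf v},\bar{\mathbf w}$ keep the first $n_0=\lceil n^{1-2a}\rceil$ coordinates and vanish elsewhere. For every polynomial-time algorithm given $\bar{\mathbf u},\bar{\mathbf v},\bar{\mathbf w}$ and $m\le n^{1+2a-\kappa}$ observations,*
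$$\Pr\big[\|\hat{\mathcal X}-\mathcal X\|_F^2\le(1-\zeta)\|\mathcal X\|_F^2\big]\to0 .$$

Here $\lambda=\vartheta$ and $\nu=0$. The one-channel latent tensor $\bar{\mathbf u}\circ\bar{\mathbf v}$ has $A=(n_0/n)^2$, and the prediction $\bar{\mathbf u}\circ\bar{\mathbf v}\circ\bar{\mathbf w}$ has $\rho=(n_0/n)^{3/2}$. Both $n/\sqrt A$ and $n\rho^{-2/3}$ equal $(1+o(1))n^{1+2a}$. Theorems 2 and 3 therefore match at every sample exponent in $(1,3/2]$.

## V. Discussion

### A. The Learnable Transform

In PLTD, the latent tensor resembles the target only after a learned transform. Suppose that $\mathcal T$ is connected and that $\rho(\mathcal S\times_3\mathbf W,\mathcal T)\ge\rho$ for some unknown matrix $\mathbf W$. After orthonormalizing the channels, $\mathbf K(\mathcal S)$ is a projector $\boldsymbol\Pi$ of rank at most $\hat n$. Then
$$\langle\boldsymbol\Pi,\mathbf K(\mathcal T)\rangle=\|\mathbf T_{(3)}\boldsymbol\Pi\|_F^2\ge\rho^2\|\mathcal T\|_F^2\ge\rho^2\|\mathbf K(\mathcal T)\|_F .$$
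Hence $A\ge\rho^2/\sqrt{\hat n}$. For $\nu=0$, this shows that $\tilde O(n\hat n^{1/4}/\rho)$ entries suffice, although $\mathbf W$ has $n\hat n$ parameters.

### B. Latent Tensors Computed From Observations

PLTD computes $\mathcal S$ from the observed image. Our theorems cover any such encoder if it reads one half of the observations and Algorithm 1 reads the other half.

They also limit what an encoder can do on targets with no common structure. Take the random target of Theorem 3 and assume the hypothesis. A polynomial-time encoder reading $n^{3/2-\kappa}$ entries reaches $A\ge n^{-1+\kappa}$ or $\rho\ge n^{-3/4+\kappa}$ only with probability $o(1)$. Otherwise Theorem 2 would recover the target from $\tilde O(n^{3/2-\kappa/2})$ further entries, contradicting Theorem 3 with $a=1/4$.

### C. Limitations

The guarantees concern Algorithm 1, not the Adam-trained network of [1]. The powers of $\log n$ and $1/\lambda$ are large, and we report no experiments. The lower bound is conditional and uses constant noise. A particular prior can be more useful than its alignment indicates.

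## VI. Conclusion

For the well-conditioned low-rank targets of Theorem 2, an unstructured pre-trained tensor reduces the polynomial-time sample requirement to $\tilde O(n/\sqrt A)$ or $\tilde O(n\rho^{-2/3})$. Under the noisy 3-XOR hypothesis, no better exponent holds for all priors of the same quality. In this model about $n$ entries already suffice statistically, so the saving from pre-training is computational.

## Appendix A. Proof of Theorem 1

We use three lemmas. Lemma 1 shows that the lifted iteration follows its noiseless version. Lemma 2 shows that the learned subspaces stay accurate. Lemma 3 shows that columns keep being appended until the subspaces are complete.

We repeatedly use one consequence of Cauchy–Schwarz: a contraction of two tensors has Frobenius norm at most the product of their Frobenius norms. Put
$$\tau^2=n/m_0+2\nu^2 .$$

**Lemma 1 (Tracking).** *Run the lifted iteration with a fixed $\mathcal Q'$ and with $\mathcal Y_i=\mathcal R_i+\mathcal E_i+\mathcal G_i$. Assume that $\mathcal R_i$ is fixed with multilinear ranks at most $r$, and that $\mathcal E_i$ is fixed with $\|\mathcal E_i\|_F\le\nu$. Assume that the $\mathcal G_i$ satisfy the moment bound in (1) and are independent across legs and steps. Put*
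$$\mathbf M=\mathbf Z(\mathcal Q';\mathcal R_1,\dots,\mathcal R_b),\qquad\sigma=\|\mathbf M\|,\qquad q_C=\|\mathcal Q'\times_{i\in C}(\mathbf R_i)_{(1)}^\top\|_F .$$
*Suppose that $\sigma>0$, that $2\cdot6^bt\eta\le1$, and that*
$$q_C\,\tau^{b-|C|}\le\eta\sigma\quad\text{for all }C\subsetneq[b].\tag{4}$$
*Rescale $\mathbf z_s$ by $\sigma^{-s}$. Let $\bar{\mathbf z}_s$ be the same iteration, from the same start, with $\mathbf M$ in place of every $\mathbf Z_s$. Then for $s\in\{t-1,t\}$,*
$$\big(\mathbb E\|\mathbf z_s-\bar{\mathbf z}_s\|^2\big)^{1/2}\le2t\,3^b(r+1)^{b/2}\eta .$$

*Proof.* Let $r_1=\min(n,r+1)$. Fix a leg $i$ and a side, meaning mode 2 or mode 3. Let $\mathbf P_i$ project onto the corresponding mode space of $\mathcal R_i$, and let $\mathbf E_i$ be the corresponding unfolding of $\mathcal E_i$. Define
$$\boldsymbol\Gamma_i=\mathbf P_i+\nu^{-2}(\mathbf I-\mathbf P_i)\mathbf E_i\mathbf E_i^\top(\mathbf I-\mathbf P_i),$$
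omitting the second term if $\nu=0$. Then
$$\mathbf P_i\preceq\boldsymbol\Gamma_i\preceq\mathbf I,\qquad\operatorname{tr}\boldsymbol\Gamma_i\le r_1,\qquad\mathbf E_i\mathbf E_i^\top\preceq2\nu^2\boldsymbol\Gamma_i .$$
For a random vector $\mathbf z$ on a given side and $J\subseteq[b]$, put
$$|\mathbf z|_J=\big(\mathbb E\|\mathbf z\times_{i\in J}\boldsymbol\Gamma_i^{1/2}\|^2\big)^{1/2}.$$
Also put $h_s=\max(1,2^{-s}\sqrt{n/r_1})$.

We describe odd steps; even steps are the same with the sides exchanged. Since $\mathbf M=\mathbf M\bigotimes_i\mathbf P_i$,
$$|\mathbf M\mathbf z|_J\le\sigma|\mathbf z|_{[b]}.\tag{5}$$

Expand $\mathbf Z_s$ into $3^b$ terms. The term $\mathbf Z_{C,F}$ has $\mathcal R_i$ on the legs in $C$, $\mathcal E_i$ on those in $F$, and $\mathcal G_i$ on those outside $H=C\cup F$. Let $\mathbf z$ be independent of $\mathbf Z_s$. We evaluate $\mathbf Z_{C,F}\mathbf z$ in stages.

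First, contract $\mathcal Q'$ with the $\mathcal R_i$, $i\in C$. The result has norm $q_C$. Separately, apply $\mathbf P_i$ to $\mathbf z$ for $i\in C$, and contract it with the $\mathcal E_i$ for $i\in F$. The result has root-mean-square norm at most $(\sqrt2\nu)^{|F|}|\mathbf z|_H$. Contract these two tensors with each other.

Next, apply the independent $\mathcal G_i$ one at a time. Each turns two legs into one. By (1), it multiplies the expected squared norm by at most $n/m_0$. If it is followed by $\boldsymbol\Gamma_i^{1/2}$, the factor is at most $\operatorname{tr}\boldsymbol\Gamma_i/m_0\le h_0^{-2}n/m_0$. Therefore, for $C\ne[b]$, condition (4) gives
$$|\mathbf Z_{C,F}\mathbf z|_J\le q_C\tau^{b-|C|}h_0^{-|J\setminus H|}|\mathbf z|_H\le\eta\sigma h_0^{-|J\setminus H|}|\mathbf z|_H.\tag{6}$$

We claim that for all $J$ and all $s\le t$,
$$|\mathbf z_s|_J\le(1+2\cdot6^b\eta s)\,r_1^{b/2}h_s^{b-|J|}.\tag{7}$$
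This holds for the Gaussian vector $\mathbf z_0$. Assume it at step $s$, where the prefactor is at most $2$. Since $1\le h_s\le h_0$ and $|H|+|J\setminus H|\ge|J|$, inequality (6) yields
$$\big|\sigma^{-1}(\mathbf Z_{s+1}-\mathbf M)\mathbf z_s\big|_J\le\Delta\,h_s^{b-|J|},\qquad\Delta=2\cdot3^b\eta\,r_1^{b/2}.\tag{8}$$
Combining (5), (8), and $h_s\le2h_{s+1}$ proves (7) at step $s+1$.

Finally, let $\mathbf e_s=\mathbf z_s-\bar{\mathbf z}_s$. By (5) and (8),
$$|\mathbf e_{s+1}|_J\le|\mathbf e_s|_{[b]}+\Delta h_s^{b-|J|}.$$
Taking $J=[b]$ gives $|\mathbf e_s|_{[b]}\le s\Delta$. Taking $J=\emptyset$, with $h_{t-2}=h_{t-1}=1$, gives the result. ∎

From now on, choose $c_0$ so that $L$ exceeds a large $\ell$-dependent multiple of both $1/\lambda$ and $t$. In particular, $r+1\le L^2$. For $c$ large enough, the hypothesis of Theorem 1 implies
$$\tau\le\varepsilon L^{-2\ell-15}.\tag{9}$$
Put $\delta=\tau L^4$ and $\delta'=\tau L^9$.

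Call a vector $\mathbf d$ formed in a trial *accurate* if it lies within $\delta$ of $\mathcal T(\cdot,\mathbf y,\mathbf y')$. The latter is a vector of $U_k$ of norm at most $1$. By (1), the conditional expected squared distance between them is at most $\tau^2$. So each $\mathbf d$ is accurate with conditional probability at least $1-L^{-8}$. A run has at most $L^6$ trials, so all its vectors are accurate with probability at least $1-L^{-2}$.

**Lemma 2 (Accuracy).** *While all vectors formed are accurate, the run does not abort. Moreover, the subspaces $V_j=U_j\cap W_j^\perp$ satisfy $\dim V_j=\dim U_j-\dim W_j$ and*
$$\|(\mathbf P_{W_j^\perp}-\mathbf P_{V_j})\mathbf P_{U_j}\|\le\delta'.\tag{10}$$

*Proof.* Drop the index $j$. The matrix $\mathbf D$ has at most $L^3$ columns, so $\|\mathbf P_{U^\perp}\mathbf D\|_F\le L^{3/2}\delta\le\theta\delta'$. Hence $\|\mathbf P_{U^\perp}\mathbf P_W\|\le\delta'<1$. The subspace $W'=\mathbf P_UW$ therefore has the same dimension as $W$, and this dimension is at most $r$.

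The space $U$ is the orthogonal sum of $V$ and $W'$. The operator in (10) vanishes on $V$. On $W'$ its norm is
$$\|\mathbf P_{W^\perp}\mathbf P_{W'}\|=\|\mathbf P_{W'^\perp}\mathbf P_W\|=\|\mathbf P_{U^\perp}\mathbf P_W\|\le\delta',$$
where the first equality uses $\dim W=\dim W'$.

Appending $\mathbf d$ multiplies $\det(\mathbf I+\theta^{-2}\mathbf D\mathbf D^\top)$ by
$$1+\mathbf d^\top(\theta^2\mathbf I+\mathbf D\mathbf D^\top)^{-1}\mathbf d\ge1+\frac{\|\mathbf P_{W^\perp}\mathbf d\|^2}{2\theta^2}\ge3 .$$
The columns have norm at most $2$, and the squared singular values beyond the $r$th sum to at most $\theta^2$. So the determinant is at most $e(1+4L^9)^r<3^{L^3}$. Hence $\mathbf D$ never reaches $L^3$ columns. ∎

**Lemma 3 (Progress).** *Suppose that at the start of a round all vectors formed are accurate and $V\ne(0,0,0)$. Then the round appends a column with conditional probability at least $1/10$.*

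*Proof.* For a leg with output mode $k_i$, the signal tensor in the first step of a trial is $\mathcal R_i=\mathcal T\times_{k_i}\mathbf P_{W_{k_i}^\perp}$, with its modes reordered. Put $\gamma_0=\varepsilon/L$ and $\beta=\varepsilon/L^2$.

*Step 1: a suitable trial exists.* We identify a trial whose tensor $\mathcal Q'$ satisfies, with probability at least $1/4$,
$$q_{[b]}>0,\qquad q_C\,\beta^{b-|C|}\le q_{[b]}\quad\text{for all }C\subsetneq[b].\tag{11}$$

Suppose first that $\gamma(V)\ge\gamma_0$. By (10), for some $j\ne k$,
$$\|\mathcal T\times_j\mathbf P_{W_j}\times_k\mathbf P_{W_k^\perp}\|_F\ge\gamma_0-2\delta'\ge\gamma_0/2 .$$
Some basis vector of $W_j$ then has $q_{\{1\}}\ge\gamma_0/(2\sqrt r)\ge\beta$, while $q_\emptyset=1$. Its propagation trial satisfies (11).

Otherwise $\gamma(V)<\gamma_0$, so $\alpha(V)\ge\varepsilon$. Let $B_0$ attain the maximum defining $\alpha(V)$. Consider a leg $i$ with input mode $j$ and output mode $k$. The definition of $\gamma$ gives $\|\mathcal T\times_k\mathbf P_{V_k}-\mathcal T\times_j\mathbf P_{V_j}\|_F\le2\gamma_0$. With (10), $\mathcal R_i$ is therefore within $3\gamma_0$ of $\mathcal T\times_j\mathbf P_{V_j}$. For every vector $\mathbf v$, it follows that
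$$\lambda\|\mathbf P_{V_j}\mathbf v\|\le\|(\mathbf R_i)_{(1)}^\top\mathbf v\|+3\gamma_0\|\mathbf v\|,$$
and so
$$\lambda^2\mathbf P_{V_j}\preceq18\big((\mathbf R_i)_{(1)}(\mathbf R_i)_{(1)}^\top+\gamma_0^2\mathbf I\big).$$
Take the Kronecker product over $i\in B_0$ and evaluate at $\mathcal Q$. Writing $\tilde q_C$ for the quantities $q_C$ of $\mathcal Q$ itself, we obtain
$$(\lambda^2L^2/18)^{|B_0|}\le\sum_{C\subseteq B_0}\big(\tilde q_C/\gamma_0^{|C|}\big)^2 .$$
The left side exceeds $2^{|B_0|}$, and the term $C=\emptyset$ equals $1$. So a set $B$ giving the largest term is nonempty. It satisfies $\tilde q_B>0$ and $\tilde q_C\gamma_0^{|B\setminus C|}\le\tilde q_B$ for all $C\subseteq B$.

In the prior trial for $B$, the Gaussian contraction gives $\mathbb Eq_C^2=\tilde q_C^2$ for $C\subseteq B$. Also $\mathbb Eq_B^4\le3\tilde q_B^4$, since $q_B^2$ is a nonnegative Gaussian quadratic form. By the Paley–Zygmund inequality, $q_B^2\ge\tilde q_B^2/10$ with probability at least $0.27$. By Markov's inequality, $q_C^2\le50\cdot2^\ell\tilde q_C^2$ for all $C$ with probability at least $0.98$. Since $L^2\ge500\cdot2^\ell$, these two events imply (11), after renaming $B$ as $[b]$.

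*Step 2: the vector $\mathbf x$ is a new direction.* The trial just identified is run unless an earlier one has already appended a column. Condition on a $\mathcal Q'$ satisfying (11).

The matrix $\mathbf M$ has rank at most $r^b$, so $q_{[b]}=\|\mathbf M\|_F\le L^\ell\sigma$. Hence (4) holds with $\eta=L^\ell\tau/\beta\le L^{-\ell-13}$. Lemma 1 bounds the root-mean-square tracking error by $L^{-12}$.

Let $\boldsymbol\Pi$ act as $\mathbf P_{V_k^\perp}$ on the first leg. Since $V_k\subseteq W_k^\perp$, we have $\mathbf P_{V_k^\perp}\mathbf P_{W_k^\perp}=\mathbf P_{W_k^\perp}-\mathbf P_{V_k}$. By (10) and (11),
$$\|\boldsymbol\Pi\mathbf M\|_F\le\delta'q_{[b]\setminus\{1\}}\le(\delta'/\beta)L^\ell\sigma\le L^{-5}\sigma .$$
The vector $\bar{\mathbf z}_{t-1}$ is the image of $\mathbf z_0$ under a matrix of norm at most $1$, so $\mathbb E\|\boldsymbol\Pi\bar{\mathbf z}_t\|^2\le L^{-10}$. The component of $\bar{\mathbf z}_t$ along a leading left singular vector of $\mathbf M$ is standard Gaussian. Thus, with probability at least $0.9$,
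$$\|\bar{\mathbf z}_t\|\ge0.1,\qquad\|\boldsymbol\Pi\bar{\mathbf z}_t\|\le L^{-2},\qquad\|\mathbf z_t-\bar{\mathbf z}_t\|\le L^{-2}.$$

On this event, the part of the unfolding of $\mathbf z_t$ inside $V_k$ has rank at most $r$ and Frobenius norm at least $0.05$. The leading singular value of the unfolding is therefore at least $0.05\lambda$. The part outside $V_k$ has norm at most $2L^{-2}$, so
$$\|\mathbf P_{V_k^\perp}\mathbf x\|\le40/(\lambda L^2)\le1/2 .$$
Hence $\|\mathbf P_{U_k}\mathbf x\|\ge1/2$. By construction, $\mathbf x\perp W_k$.

*Step 3: a column is appended.* Condition on such an $\mathbf x$. In the second iteration, $\mathbf M=\mathcal T\times_k\mathbf x^\top$, so $\sigma\ge\lambda/(2\sqrt r)\ge\lambda^2/2$. Lemma 1 applies with $b=1$ and $\eta=2\tau/\lambda^2\le L^{-15}$. Also $\mathbb E\|\bar{\mathbf z}_{t-1}\|^2\le r$. So with probability at least $0.9$, both tracking errors are at most $L^{-2}$ and
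$$0.1\le\|\bar{\mathbf z}_t\|\le\|\bar{\mathbf z}_{t-1}\|\le10/\lambda .$$
Since $\bar{\mathbf z}_t^\top\mathbf M\bar{\mathbf z}_{t-1}=\sigma\|\bar{\mathbf z}_t\|^2$, normalizing gives
$$\mathcal T(\mathbf x,\mathbf y,\mathbf y')\ge\sigma(\lambda/100-40L^{-2})\ge\lambda^3/400\ge3\theta .$$
If $\mathbf d$ is accurate, then $\|\mathbf P_{W_k^\perp}\mathbf d\|\ge\langle\mathbf x,\mathbf d\rangle\ge3\theta-\delta\ge2\theta$, and $\mathbf d$ is appended. The overall probability is at least $\frac14\cdot0.9^2(1-L^{-8})\ge\frac1{10}$. ∎

*Proof of Theorem 1.* While all vectors are accurate, Lemma 2 allows fewer than $3L^3$ appended columns. While in addition $V\ne(0,0,0)$, each round appends one with conditional probability at least $1/10$. A binomial variable with parameters $L^4$ and $1/10$ exceeds $3L^3$ with probability at least $0.99$. Hence, with probability at least $0.98$, all vectors are accurate and $V=(0,0,0)$ at some round. This state persists, because appending columns cannot decrease $\dim W_j$.

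By (10), the three final projections change $\mathcal T$ by at most $3\delta'$. They change $\mathcal E$ by at most $\nu$. By (1), the projected noise has expected squared norm at most $r^3/m_0\le L^6\tau^2$. So with probability at least $0.9$, the estimate of one run is within $4\delta'n^{3/2}$ of $\mathcal X$.

By Hoeffding's inequality, more than half of the $L$ runs are this accurate with probability at least $1-1/n$. The selected ball then has radius at most $8\delta'n^{3/2}$ and contains one of these estimates. Therefore $\|\hat{\mathcal X}-\mathcal X\|_F\le12L^9\tau n^{3/2}$. Since $\tau^2\le2L^9n/m+2\nu^2$, this gives (3). ∎

## Appendix B. Proof of Theorem 2

By Theorem 1, it suffices to bound $\varepsilon$ from below. Powers of $\lambda$ are absorbed into $\Lambda$.

*Case (a).* The kernel $\mathbf K(\mathcal T)$ lies in $U_1\otimes U_2\otimes U_1\otimes U_2$. So the kernel prior has $\alpha(U_1,U_2,U_3)\ge A^{1/4}$. Every other nonzero $V$ has $\gamma(V)\ge\lambda$, which gives $\varepsilon\ge\lambda A^{1/4}$. In the same way, the prior $\mathcal S$ has $\varepsilon\ge\lambda\rho^{1/3}$.

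*Case (b).* Put
$$\varepsilon_0=\min_p\big|\langle\mathcal Q,\mathbf u_p^{j_1}\circ\dots\circ\mathbf u_p^{j_\ell}\rangle\big|^{1/\ell}.$$
This equals $A^{1/4}$ or $\rho^{1/3}$ for the two priors. We show that $\varepsilon\ge\lambda^4\varepsilon_0/3$. Fix a nonzero $V$ and write $\gamma=\gamma(V)$. We may assume $\gamma\le\lambda^4/2$.

For $j\ne k$, contract $\mathcal T\times_j\mathbf P_{V_j}\times_k\mathbf P_{V_k^\perp}$ in the remaining mode with the $p$th dual basis vector of that mode's factors. This vector has norm at most $1/\lambda$, and $w_p\ge\lambda$. Hence
$$\|\mathbf P_{V_j}\mathbf u_p^j\|\,\|\mathbf P_{V_k^\perp}\mathbf u_p^k\|\le\gamma/\lambda^2\quad\text{for all }p\text{ and }j\ne k.\tag{12}$$

Choose $j$ with $V_j\ne0$. A unit vector $\mathbf v\in V_j$ has $\sum_p\langle\mathbf v,\mathbf u_p^j\rangle^2\ge\lambda^2$, and there are at most $\lambda^{-2}$ components. So some $p$ has $\|\mathbf P_{V_j}\mathbf u_p^j\|\ge\lambda^2$. By (12), $\|\mathbf P_{V_k^\perp}\mathbf u_p^k\|\le\gamma/\lambda^4\le1/2$ for both $k\ne j$. Exchanging $j$ and $k$ in (12) then gives $\|\mathbf P_{V_j^\perp}\mathbf u_p^j\|\le2\gamma/\lambda^2$.

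Thus each factor of component $p$ is within $2\gamma/\lambda^4$ of its subspace in $V$. Split each factor into its parts inside and outside that subspace, and expand:
$$\varepsilon_0^\ell\le\sum_{B\subseteq[\ell]}\alpha(V)^{|B|}(2\gamma/\lambda^4)^{\ell-|B|}=\big(\alpha(V)+2\gamma/\lambda^4\big)^\ell .$$
Hence $\max\{\alpha(V),\gamma\}\ge\lambda^4\varepsilon_0/3$.

*No pre-trained tensor.* Take $\mathcal Q=\mathbf I/\sqrt n$ with labels $(1,1)$. If $V_1\ne0$, then $\alpha(V)\ge n^{-1/4}$. If $V_1=0$ and $V_k\ne0$, then $\gamma(V)\ge\|\mathcal T\times_k\mathbf P_{V_k}\|_F\ge\lambda$. So $\varepsilon\ge\lambda n^{-1/4}$. ∎

*Remark 2 (Generic Cores).* Consider a $d\times d\times d$ core of full multilinear rank. By compactness, it fails (a) for every $\lambda>0$ only if $\gamma(V)=0$ for some nontrivial $V$. The core is then block diagonal, with block sizes $a_j,b_j\ge1$ and $a_j+b_j=d$. For fixed $V$, this imposes $d(a_1b_2+a_2b_3+a_3b_1)$ independent linear conditions. The choices of $V$ have dimension $\sum_ja_jb_j$, which is strictly smaller. Such cores therefore form a null set.

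## Appendix C. Proof of Theorem 3

A reduction must supply labels for the observations that meet revealed coordinates, without knowing the XOR secret. It does so by assigning the two hidden coordinates of such an observation to the same XOR variable, whose sign then cancels. Lemma 4 shows that this merges only a bounded number of coordinates at a time.

View the $m$ sampled indices as triples on $3n$ vertices, with one copy of $[n]$ for each mode. Let $K_0$ be the set of $3n_0$ revealed vertices. Its *closure* $K$ is obtained by repeatedly adding the third vertex of any triple that has two vertices in the current set. Each triple then has zero, one, or three vertices in $K$.

Let $G$ be the graph on the vertices outside $K$ in which each triple with exactly one vertex in $K$ joins its other two vertices. Put $h=\lceil2/\kappa\rceil$, and note that $mn_0/n^2\le2n^{-\kappa}$.

**Lemma 4.** *With probability $1-o(1)$, we have $|K|<4n_0$ and every component of $G$ has at most $h$ vertices.*

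*Proof.* Suppose that $|K|\ge4n_0$. The first $n_0$ added vertices, together with $K_0$, then contain $n_0$ of the sampled triples. This has probability at most
$$\binom{3n}{n_0}\binom m{n_0}\Big(\frac{4n_0}n\Big)^{3n_0}\le\Big(\frac{192e^2mn_0}{n^2}\Big)^{n_0}=o(1).$$

A component with more than $h$ vertices contains a tree with $h$ edges, arising from $h$ distinct samples. These triples have only one vertex in $K$, so deleting them does not change the closure.

Fix $h$ sample positions, and let $K'$ be the closure formed from all other samples. It is independent of the $h$ chosen triples. If $|K'|<4n_0$, there are $O_h(n^{h+1}n_0^h)$ ways for each chosen triple to have one vertex in $K'$ while the remaining pairs form a tree. Each way has probability $n^{-3h}$. A union bound over the positions gives $O_h\big(n(mn_0/n^2)^h\big)=O(1/n)$. ∎

*Proof of Theorem 3.* We build a test for noisy 3-XOR on $N=3n$ variables from a recovery algorithm.

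*Indices.* Draw $m$ uniform triples and compute $K$ and $G$. Give up if the conclusion of Lemma 4 fails. Let $\mathfrak B$ be the set of all possible triples that avoid $K$. It contains a $1-o(1)$ fraction of $[n]^3$.

Condition on $K$ and on the positions and values of the samples that meet $K$. The other triples are then independent and uniform on $\mathfrak B$, because any values in $\mathfrak B$ leave the closure unchanged. Discard them; they are regenerated below.

*Target.* Give the components of $G$, including isolated vertices, distinct labels in $[N]$. Let $\pi(x)$ be the label of the component of $x$. Draw independent uniform signs $\mu_x$ for all $3n$ vertices. In the planted case with secret $\mathbf s$, define the coordinates of $\mathbf u,\mathbf v,\mathbf w$ by
$$\chi_x=\mu_x\quad(x\in K),\qquad\chi_x=\mu_xs_{\pi(x)}\quad(x\notin K).$$
The test knows $\bar{\mathbf u},\bar{\mathbf v},\bar{\mathbf w}$, since $K_0\subseteq K$.

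*Triples meeting $K$.* Such a triple $(x_1,x_2,x_3)$ either lies in $K$ or has its two outside vertices in one component. In both cases $\chi_{x_1}\chi_{x_2}\chi_{x_3}=\mu_{x_1}\mu_{x_2}\mu_{x_3}$. Label it by this known product times a fresh noise sign of mean $\vartheta$.

*Triples in $\mathfrak B$.* Given an XOR sample $(i_1,i_2,i_3;y)$, let $I_j$ be the set of mode-$j$ vertices outside $K$ with label $i_j$. Accept the sample with probability $|I_1||I_2||I_3|/h^3$. If it is accepted, choose $x_j\in I_j$ uniformly and output $(x_1,x_2,x_3)$ with label $y\,\mu_{x_1}\mu_{x_2}\mu_{x_3}$.

Every triple of $\mathfrak B$ is produced with probability $(Nh)^{-3}$. Accepted triples are therefore uniform on $\mathfrak B$, and the acceptance probability is bounded below by a constant. In the planted case, the output label is $\chi_{x_1}\chi_{x_2}\chi_{x_3}\xi$. With probability $1-o(1)$, $O(m+n)$ XOR samples refill the discarded positions and provide $n$ more accepted samples for validation. This total is at most $N^{3/2-\kappa'}$ for some $\kappa'>0$.

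Given $\mathbf s$, all triples, and all noise signs, the vector $\chi$ is uniform because $\mu$ is. So in the planted case, the simulated instance has the distribution stated in the theorem, up to total variation $o(1)$.

*The test.* Run the recovery algorithm and clip its output to $[-1,1]$, which cannot increase its error. Average the product of the label and $\hat{\mathcal X}$ over the validation samples. Answer "planted" if the average exceeds $\zeta\vartheta^2/4$.

In the planted case, successful recovery implies $n^{-3}\langle\hat{\mathcal X},\mathcal X\rangle\ge\zeta\vartheta^2/2$. The average then has conditional mean at least $\zeta\vartheta^2/2-o(1)$. In the null case its conditional mean is zero. By Hoeffding's inequality, the advantage of the test is at least the success probability of the recovery algorithm minus $o(1)$. The hypothesis forces this probability to tend to zero. ∎
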